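# Polylogarithmic Complexity in Smooth Convex Setup Needs No Adaptivity! Normalized Gradient Descent with Predetermined Step Sizes in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized gradient descent (NGD) is known to converge linearly on convex $(L_0,L_1)$-smooth functions while the gradient is large, after which the known guarantees are sublinear. We show that in fixed dimension this slowdown can be almost removed by step sizes that are *written down before the method starts*. We give an explicit deterministic schedule with which the last iterate of NGD is an $\varepsilon$-solution of every $L$-smooth convex problem on $\mathbb R^d$ after $(d\log(LR^2/\varepsilon))^{O(d)}$ iterations, where $R$ is a known bound on the distance to a minimizer. The method uses no momentum, line search, function values or growth condition. Without normalization, every predetermined schedule needs $\Omega(\sqrt{LR^2/\varepsilon})$ iterations already for $d=1$.

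The result extends to $(L_0,L_1)$-smoothness and to gradient clipping. We also construct a single infinite sequence of step sizes, with no parameters, for which the best iterate eventually has error at most $\exp(-N^{\Omega(1/d)})$ on every smooth convex function with a minimizer, in every dimension $d$. Gradients are assumed exact, and the constants in the exponents are large.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d} f(x),$$

where $f$ is convex and differentiable. One of the simplest methods for it is *normalized gradient descent* (NGD), which at iteration $k$ moves a prescribed distance $\eta_k$ against the gradient. NGD and its close relative, clipped gradient descent (Clip-GD), are the standard methods under $(L_0,L_1)$-smoothness (Zhang et al., 2020).

Lobanov et al. (2024) showed that these methods can converge linearly without strong convexity. Their linear rate holds while the gradient norm stays above a threshold. When $L_0>0$, reaching accuracy $\varepsilon$ still costs $\tilde O(L_0R^2/\varepsilon)$ iterations, and they point to this sublinear term as the one to be improved. This raises the following question.

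> *Is the sublinear phase a property of NGD, or only of its usual step sizes?*

For gradient descent (GD) without normalization, no predetermined schedule beats the rate $N^{-2}$, even on one-dimensional quadratics (Appendix A.4). Nearly linear rates are known for adaptive steps, but only locally and under a growth condition (Davis et al., 2024). The adaptivity looks essential there. A long step is useful only at the bottom of a ravine, and a predetermined schedule cannot see when the iterate has arrived.

We prove that NGD does not need to see this. Our contributions are as follows.

- We construct a deterministic predetermined schedule with which the last iterate of NGD has polylogarithmic complexity on all convex $(L_0,L_1)$-smooth functions in fixed dimension (Theorem 3.1). The exponent of the logarithm is $O(d)$. The theorem also covers Clip-GD, down to gradient norms of the order of the clipping radius.
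- We give one infinite schedule that depends on nothing, not even on $d$. Its best iterate converges faster than any power of $N$ on every convex function with a minimizer and a Hölder continuous gradient on bounded sets (Theorem 4.1).
- In the strongly convex case, a predetermined schedule gives linear convergence with complexity polylogarithmic in the condition number, again for fixed $d$ (Theorem 5.1).

**Table 1.** Iterations needed for $f(x)-f^*\le\varepsilon$ in the $L$-smooth convex case. Here $Q=LR^2/\varepsilon\ge4$.

| Reference | Method | Step sizes | Scope | Iterations |
|---|---|---|---|---|
| Vankov et al. (2024), Lobanov et al. (2024) | NGD | predetermined | dimension-free | $\tilde O(Q)$ |
| Altschuler and Parrilo (2025) | GD | predetermined | dimension-free | $O(Q^{0.787})$ |
| Classical (Appendix A.4) | GD | any predetermined | already $d=1$ | $\Omega(\sqrt Q)$ |
| Davis et al. (2024) | GD | adaptive | local, fourth-order growth | $O(\log^2(1/\varepsilon))$ |
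| **Theorem 3.1** | NGD | predetermined | global, depends on $d$ | $(d\log_2Q)^{O(d)}$ |

### 1.1 Notations and main assumptions

**Notations.** The norm is Euclidean. We write $x^*$ for a minimizer when one exists, $f^*=f(x^*)$ and $G_0=\|\nabla f(x^0)\|$. For $\Gamma>0$ let

$$Z(\Gamma)=\{z:\|\nabla f(z)\|\le\Gamma\},\qquad \delta_\Gamma(x)=\operatorname{dist}(x,Z(\Gamma)),$$

with $\delta_\Gamma=\infty$ if $Z(\Gamma)$ is empty. A *word* is a finite sequence of step sizes. A comma denotes concatenation, and $(\mathsf A)^M$ denotes $M$ copies of the word $\mathsf A$.

**Assumption 1.1 (convexity).** The function $f$ is differentiable and, for some $\mu\ge0$ and all $x,y$,
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\mu2\|y-x\|^2 .$$

**Assumption 1.2 ($(L_0,L_1)$-smoothness).** Whenever $L_1\|y-x\|\le1$,
$$\|\nabla f(y)-\nabla f(x)\|\le(L_0+L_1\|\nabla f(x)\|)\,\|y-x\| .$$

Ordinary $L$-smoothness is the case $L_0=L$, $L_1=0$.

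### 1.2 Paper structure

Section 2 reviews related work. Section 3 defines the schedule and states the main theorem. Section 4 removes all parameters, and Section 5 treats strongly convex functions. Section 6 discusses limitations, and Section 7 concludes. The Appendix contains complete proofs.

## 2 Related Works

**Normalization and generalized smoothness.** NGD with predetermined steps is classical in nonsmooth optimization (Shor, 1985). For convex $(L_0,L_1)$-smooth problems, Koloskova et al. (2023), Gorbunov et al. (2024), Vankov et al. (2024) and Lobanov et al. (2024) analyze clipped and normalized steps. For $L_0>0$, all of their convex bounds are polynomial in $1/\varepsilon$. This is unavoidable for dimension-free bounds: Rudomanov et al. (2026) show that the complexity of the class is $\tilde\Theta(\sqrt{L_0R^2/\varepsilon}+L_1R)$ when $\varepsilon\le L_0R^2$.

In fixed dimension, cutting-plane methods need only $O(d\log(1/\varepsilon))$ gradients (Nemirovsky and Yudin, 1983). They use past gradients to decide where to go next. NGD with a predetermined schedule keeps only its current point and the iteration counter.

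**Acceleration by step sizes.** Long steps improve the rate of GD (Grimmer, 2023), and the silver schedule attains $O(N^{-1.271})$ (Altschuler and Parrilo, 2025). This exponent is optimal for deterministic predetermined schedules in unrestricted dimension (Ye and Liu, 2026; Jeong and Hong, 2026). Adaptive and random steps improve on it (arXiv:2612.38130; arXiv:2612.42935), but the rates remain polynomial.

The closest results to ours concern ravines. Kelner et al. (2022) use recursively nested long and short steps for sums of non-interacting strongly convex functions of different scales. Davis et al. (2024), and later Davis and Drusvyatskiy (2026), alternate short steps with Polyak steps and obtain local nearly linear convergence under fourth-order growth. Our schedule also nests long and short steps. *It requires no decomposition, growth condition or feedback.*

**Origins of the tools.** The facts about proximal sequences in Lemma A.1 are classical in substance (Brézis, 1973; Güler, 1991; Peypouquet and Sorin, 2010). Lemma A.2 is the degree-two linear programming bound for spherical codes (Delsarte et al., 1977). Angles between secants are also how finite dimension enters the theory of self-contracted curves (Daniilidis et al., 2018). The pattern "half range, full range at a finer scale, half range" in (3) below is borrowed from quasi-polynomial algorithms for parity games (Jurdziński and Lazić, 2017; Parys, 2019).

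## 3 Normalized and Clipped GD with a Predetermined Schedule

### 3.1 The method and the schedule

We treat both methods at once.

> **Algorithm 1: NGD ($c=0$) and Clip-GD ($c>0$)**
>
> **Input:** $x^0\in\mathbb R^d$, a word $(\eta_0,\dots,\eta_{N-1})$, a radius $c\ge0$.
>
> **For** $k=0,\dots,N-1$: if $\nabla f(x^k)=0$, return $x^k$ as $x^N$. Otherwise set
> $$x^{k+1}=x^k-h_k\nabla f(x^k),\qquad h_k=\frac{\eta_k}{\max\{\|\nabla f(x^k)\|,c\}} .$$
> **Return** $x^N$.

For $c>0$, this is Clip-GD with clipping radius $c$ and step sizes $\eta_k/c$.

Fix $R>0$, an integer $n=2^P\ge32$ and an integer $K\ge32dn^2$. Define the scales
$$r_i=RK^{i-n},\qquad i\in\mathbb Z .$$
We define three families of words, called *settle* ($\mathsf S$), *cruise* ($\mathsf C$) and *walk* ($\mathsf W$). The word $\mathsf S_{j,i}$ is empty if $j=0$ or $i\le0$. For $i\le0$ we set $\mathsf W^{p,g}_{j,i}=(r_{i-18})^{K^{35}}$. For integers $j,i,g\ge1$ and $1\le p\le P$, we set

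$$\mathsf C_{j,i}=\big(\mathsf S_{j-1,i+2},\ r_{i-18}\big)^{K^{35}},\tag{1}$$

$$\mathsf W^{0,g}_{j,i}=\mathsf C_{j,i},\ \mathsf C_{j,i-1},\ \dots,\ \mathsf C_{j,1},\tag{2}$$

$$\mathsf W^{p,g}_{j,i}=\mathsf W^{p-1,g}_{j,i},\ \ \mathsf S_{j-1,i+2},\ \ \mathsf W^{p,2g}_{j,\max\{i-g,0\}},\ \ \mathsf W^{p-1,g}_{j,i},\tag{3}$$

$$\mathsf S_{j,i}=\big(\mathsf W^{P,1}_{j,i-30}\big)^{K^{20}},\ \ \mathsf S_{j,i-1}.\tag{4}$$

The schedule is $\mathcal S(d,n,K,R)=\mathsf S_{4d,n}$. Each of its entries is $R$ times a negative power of $K$.

### 3.2 Convergence

**Theorem 3.1.** *Let $f$ satisfy Assumptions 1.1 and 1.2. Let $R>0$, let $n\ge32$ be a power of two, and let $K\ge\max\{32dn^2,L_1R\}$ be an integer. The schedule $\mathcal S(d,n,K,R)$ has $N\le K^{232d}$ steps, and Algorithm 1 with this schedule satisfies*

$$\boxed{\ \|\nabla f(x^N)\|\le4\max\Big\{c,\ \min_{\|s-x^0\|\le R}\|\nabla f(s)\|,\ 2^{-n}(2G_0+L_0R)\Big\}.\ }$$

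*If $c=0$ and $f$ has a minimizer with $\|x^0-x^*\|\le R$, then*

$$\boxed{\ f(x^N)-f^*\le 2^{3-n}\,(2G_0R+L_0R^2).\ }$$

Accuracy $\varepsilon$ is therefore reached with
$$K=O\Big(d\log^2\Big(2+\frac{G_0R+L_0R^2}{\varepsilon}\Big)+L_1R\Big).$$
For fixed $d$, no term polynomial in $1/\varepsilon$ remains. The proof is in Appendices C and D.1.

**Remark 3.2 (standard smoothness).** For $L$-smooth $f$ we have $G_0\le LR$, so $f(x^N)-f^*\le24LR^22^{-n}$. With $K=32dn^2$ the schedule does not depend on $L$, and the complexity is $(d\log_2Q)^{O(d)}$ for $Q=LR^2/\varepsilon\ge4$. This is $Q^{o(1)}$ even for growing dimension, as long as $d=o(\log Q/\log\log Q)$.

**Remark 3.3 (strong growth condition).** A nonconstant function with $L_0=0$ has no minimizer. The first bound of Theorem 3.1 does not need one. It compares $x^N$ with the point of smallest gradient norm in the ball of radius $R$ around $x^0$.

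### 3.3 Why the schedule works

This subsection is informal. The proofs do not rely on it.

NGD stays within distance $(\sum\eta_k^2)^{1/2}$ of a proximal sequence with the same "time steps" $h_k$. Gradient norms decrease along that sequence. Progress therefore comes from long steps taken where the gradient is small, since these make $h_k$ large. A settle word reaches such a point, and a cruise alternates settling with long steps. A walk guarantees a displacement much larger than $(\sum\eta_k^2)^{1/2}$. Repeating walks at decreasing scales gives a settle word again.

The depth $j$ of this recursion is limited by the dimension. A point of small gradient that the method has left behind lies in a direction nearly obtuse to the directions of such points from the outer levels. Fewer than $4d$ directions can be pairwise nearly obtuse.

The main difficulty is that a ravine may end at any moment. Its slope may drop just before a long step, and that step may then undo the progress made at finer scales. Recursion (3) handles this. Its first and last parts each deal with half of the possible slopes, on a logarithmic scale. Its third part makes a small displacement, which leaves behind the point needed by the last part.

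Steps of length $r$ can undo only about $r^2/\ell$ of such a displacement when the target is at distance $\ell$. This is why the gap $g$ may double. Both $p$ and $\log_2g$ then take only $O(\log n)$ values, so a walk consists of polynomially many pieces.

## 4 One Schedule for All Problems

For $t=1,2,\dots$ and, within each $t$, for $D=1,\dots,\lfloor\sqrt t\rfloor$, append the word
$$\mathcal S(D,n,K,K)\qquad\text{with}\qquad n=2^{5+\lceil t/D\rceil},\quad K=32Dn^2 .$$
Call the resulting infinite sequence $\mathcal U$.

**Theorem 4.1.** *Let $d\ge1$. Let $f:\mathbb R^d\to\mathbb R$ be convex, attain its minimum, and have a gradient that is Hölder continuous on bounded sets. For every $x^0$, NGD with the step sizes $\mathcal U$ satisfies*

$$\boxed{\ \min_{k\le N}f(x^k)-f^*\le\exp\big(-N^{1/(5000d)}\big)\ }$$

*for all sufficiently large $N$. The threshold depends on $f$ and $x^0$.*

The theorem applies in particular to every convex $(L_0,L_1)$-smooth function with a minimizer. The proof is in Appendix D.2.

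## 5 Extension to Strongly Convex Setup

**Theorem 5.1.** *Let $f$ satisfy Assumption 1.1 with $\mu>0$ and Assumption 1.2. Let $R>0$ satisfy $R\ge G_0/\mu$. Let $n\ge32$ be a power of two with $2^n\ge8(2+L_0/\mu)$, and let $K\ge\max\{32dn^2,L_1R\}$ be an integer. Run NGD with the words $\mathcal S(d,n,K,2^{-t}R)$, $t=0,1,2,\dots$, in turn. After $t$ words, and hence at most $tK^{232d}$ steps, the current point $x$ satisfies*

$$\boxed{\ f(x)-f^*\le\tfrac12\mu R^2\,4^{-t}.\ }$$

For $L$-smooth functions with condition number $\kappa=L/\mu\ge4$, halving the error thus costs $(d\log_2\kappa)^{O(d)}$ steps. The proof is in Appendix D.3.

## 6 Discussion and Future Work

The results describe what step sizes can achieve in principle. The constants are far too large for computation, and cutting-plane methods are much faster. The dependence on $L_1R$ is worse than in the dimension-free analyses, so the gain is in the dependence on $\varepsilon$. The proofs also require exact gradients.

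Some dependence on $d$ is necessary, because first-order methods have error $\Omega(LR^2/N^2)$ in high dimension (Nemirovsky and Yudin, 1983). We do not prove a matching lower bound on the exponent $O(d)$. Natural next questions are the best exponent for predetermined schedules, a short schedule with similar behavior, and robustness to inexact gradient directions.

## 7 Conclusion

In fixed dimension, the sublinear phase of NGD on smooth convex functions comes from the choice of step sizes. A schedule fixed in advance gives polylogarithmic complexity, whereas every such schedule for unnormalized GD has polynomial complexity. Dividing by the gradient norm is the only feedback required.

## References

- Altschuler, J. M. and Parrilo, P. A. (2025). Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*.
- Brézis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.
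- Daniilidis, A., Deville, R., and Durand-Cartagena, E. (2018). Metric and geometric relaxations of self-contracted curves. arXiv:1802.09637.
- Davis, D. and Drusvyatskiy, D. (2026). A short proof of near-linear convergence of adaptive gradient desc&#101;nt under fourth-order growth and convexity. arXiv:2604.13393.
- Davis, D., Drusvyatskiy, D., and Jiang, L. (2024). Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791.
- Delsarte, P., Goethals, J.-M., and Seidel, J. J. (1977). Spherical codes and designs. *Geometriae Dedicata*, 6.
- Gorbunov, E., Tupitsa, N., Choudhury, S., Aliev, A., Richtárik, P., Horváth, S., and Takáč, M. (2024). Methods for convex $(L_0,L_1)$-smooth optimization: Clipping, acceleration, and adaptivity. arXiv:2409.14989.
- Grimmer, B. (2023). Provably faster gradient descent via long steps. arXiv:2307.06324.
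- Güler, O. (1991). On the convergence of the proximal point algorithm for convex minimization. *SIAM Journal on Control and Optimization*, 29.
- Jeong, Y. and Hong, Y. (2026). Silver rate is sharp for gradient descent. arXiv:2611.30100.
- Jurdziński, M. and Lazić, R. (2017). Succinct progress measures for solving parity games. *LICS*.
- Kelner, J., Marsden, A., Sharan, V., Sidford, A., Valiant, G., and Yuan, H. (2022). Big-step-little-step: Efficient gradient methods for objectives with multiple scales. *COLT*.
- Koloskova, A., Hendrikx, H., and Stich, S. U. (2023). Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. *ICML*.
- Lobanov, A., Gasnikov, A., Gorbunov, E., and Takáč, M. (2024). Linear convergence rate in convex setup is possible! Gradient descent method variants under $(L_0,L_1)$-smoothness. arXiv preprint.
- Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
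- Parys, P. (2019). Parity games: Zielonka's algorithm in quasi-polynomial time. *MFCS*.
- Peypouquet, J. and Sorin, S. (2010). Evolution equations for maximal monotone operators: Asymptotic analysis in continuous and discrete time. *Journal of Convex Analysis*, 17.
- Rudomanov, M., Fomin, I., Gasnikov, A. V., and Stonyakin, F. S. (2026). Descending Everest, Part I: Oracle complexity of convex optimization under $(L_0,L_1)$-smoothness. arXiv:2610.21461.
- Shor, N. Z. (1985). *Minimization Methods for Non-Differentiable Functions*. Springer.
- Vankov, D., Rodomanov, A., Nedich, A., Sankar, L., and Stich, S. U. (2024). Optimizing $(L_0,L_1)$-smooth functions by gradient methods. arXiv:2410.10800.
- Ye, Y. and Liu, K. (2026). Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152.
- Zhang, J., He, T., Sra, S., and Jadbabaie, A. (2020). Why gradient clipping accelerates training: A theoretical justification for adaptivity. *ICLR*.
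- *Adaptive gradient descent breaks the silver rate* (2026). arXiv:2612.38130.
- *On randomization in smooth convex optimization and beating the silver exponent* (2027). arXiv:2612.42935.

---

## Appendix A. Auxiliary Results

Throughout, $f$ is convex and differentiable. We assume that no iterate has zero gradient, since otherwise the method returns a minimizer.

A *run* of a word is the stretch of iterates $x^a,\dots,x^b$ produced while the word is executed, with both ends included. Its *diameter* is the largest distance between two of these iterates. Its *energy* and *time* are
$$E(a,b)=\sum_{k=a}^{b-1}\eta_k^2,\qquad T(a,b)=\sum_{k=a}^{b-1}h_k .$$
Since $\|x^{k+1}-x^k\|\le\eta_k$, expanding squares gives, for every $w$,

$$\|x^b-w\|^2\le\|x^a-w\|^2-2\sum_{k=a}^{b-1}h_k\langle\nabla f(x^k),x^k-w\rangle+E(a,b).\tag{5}$$

### A.1 Proximal shadows

A *shadow* of a run is a sequence $y^a,\dots,y^b$, with arbitrary $y^a$, in which $y^{k+1}$ minimizes $h_kf(y)+\frac12\|y-y^k\|^2$. Equivalently, $y^{k+1}=y^k-h_k\nabla f(y^{k+1})$.

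**Lemma A.1.** *For every shadow:*

*(a) $\|x^k-y^k\|^2\le\|x^a-y^a\|^2+E(a,k)$;*

*(b) $\|\nabla f(y^k)\|$ is nonincreasing in $k$;*

*(c) $\|\nabla f(y^k)\|\le\|\nabla f(w)\|+\|y^a-w\|/T(a,k)$ for all $w$ and all $k>a$.*

*Proof.* (a) By monotonicity of the gradient,
$$h_k\langle\nabla f(x^k),x^k-y^{k+1}\rangle\ge\langle y^k-y^{k+1},x^k-y^{k+1}\rangle .$$
Hence
$$
\begin{aligned}
\|x^{k+1}-y^{k+1}\|^2&\le\|x^k-y^{k+1}\|^2-2\langle y^k-y^{k+1},x^k-y^{k+1}\rangle+\eta_k^2\\
&=\|x^k-y^k\|^2-\|y^k-y^{k+1}\|^2+\eta_k^2 .
\end{aligned}
$$

(b) Monotonicity between $y^k$ and $y^{k+1}$ gives $\|\nabla f(y^{k+1})\|^2\le\langle\nabla f(y^k),\nabla f(y^{k+1})\rangle$. Apply the Cauchy–Schwarz inequality.

(c) Write $H_k=\|\nabla f(y^k)\|$ and $T_k=T(a,k)$. By convexity, $f(y^{k+1})-f(y^k)\le-h_kH_{k+1}^2$ and
$$2h_k\big(f(y^{k+1})-f(w)\big)\le\|y^k-w\|^2-\|y^{k+1}-w\|^2-h_k^2H_{k+1}^2 .$$
Together with (b), these show that
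$$V_k=T_k^2H_k^2+2T_k\big(f(y^k)-f(w)\big)+\|y^k-w\|^2$$
is nonincreasing. By convexity at $w$, the last two terms sum to at least $-T_k^2\|\nabla f(w)\|^2$. Therefore $T_k^2H_k^2\le T_k^2\|\nabla f(w)\|^2+\|y^a-w\|^2$. $\square$

Starting a shadow at a point of $Z(\Gamma)$ nearest to $x^a$, we obtain from (a) and (b)

$$\delta_\Gamma(x^b)^2\le\delta_\Gamma(x^a)^2+E(a,b).\tag{6}$$

If $x^*$ exists, (5) also gives

$$\|x^k-x^*\|^2\le\|x^0-x^*\|^2+E(0,k).\tag{7}$$

### A.2 Fences

Call a point $x$ *$(m,\gamma)$-fenced* if there are points $q_1,\dots,q_m\in Z(\gamma)\setminus\{x\}$ such that the unit vectors $(q_s-x)/\|q_s-x\|$ have pairwise inner products at most $1/(2d)$. Every point is $(0,\gamma)$-fenced.

**Lemma A.2.** *No point of $\mathbb R^d$ is $(4d,\gamma)$-fenced.*

*Proof.* Let $(t_{su})$ be the Gram matrix of $m$ such unit vectors, and put $\theta=1/(2d)$. For $s\ne u$ we have $(t_{su}+1)(t_{su}-\theta)\le0$. Also $\sum t_{su}\ge0$. The matrix has trace $m$ and rank at most $d$, so $\sum t_{su}^2\ge m^2/d$. Thus
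$$\frac{m^2}{2d}=\frac{m^2}{d}-\theta m^2\le\sum_{s,u}(t_{su}+1)(t_{su}-\theta)\le2m(1-\theta),$$
which gives $m<4d$. $\square$

### A.3 Motion far from small gradients

The next lemma shows that a point left behind extends a fence. Its error term is *quadratic* in the step sizes.

**Lemma A.3.** *Let $K\ge32d$, $\ell>0$ and $\delta_\Gamma(o)>\ell$. Suppose that $x^a,\dots,x^b$ all lie within $\ell/K$ of the point $o$. Put $\Delta=\|x^a-x^b\|$, $E=E(a,b)$ and $T=T(a,b)$.*

*(a) We have $\Gamma T\le2\Delta+E/\ell$.*

*(b) Let $\gamma\le\Gamma/K$ and $\Lambda\ge\gamma$. If $x^b$ is $(m,\gamma)$-fenced and $\Delta>K\big(\delta_\Lambda(x^a)+E/\ell\big)$, then $x^b$ is $(m+1,\Lambda)$-fenced.*

*Proof.* (a) Let $z$ be an iterate of the run with the smallest value of $f$. Let $w$ minimize $f$ over the ball of radius $\ell/2$ around $z$. All gradients in this ball have norm greater than $\Gamma$. So $w$ lies on its boundary, and $\nabla f(w)$ is a positive multiple of $z-w$. By convexity, for $a\le k\le b$,
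$$\langle\nabla f(x^k),x^k-w\rangle\ge f(z)-f(w)\ge\Gamma\ell/2 .$$
Both $x^a$ and $x^b$ are within $\ell$ of $w$. Hence (5) gives
$$\Gamma\ell T\le\|x^a-w\|^2-\|x^b-w\|^2+E\le2\ell\Delta+E .$$

(b) Let $q$ be one of the fence points of $x^b$. Put $\lambda=\|q-x^b\|\ge\ell/2$ and $v=(q-x^b)/\lambda$. All iterates of the run are within $2\lambda$ of $q$. By monotonicity of the gradient,
$$\langle\nabla f(x^k),x^k-q\rangle\ge-2\lambda\gamma .$$
Apply (5) with $w=q$, and expand $\|x^a-q\|^2=\Delta^2-2\lambda\langle x^a-x^b,v\rangle+\lambda^2$. Using (a) and $\Delta\le2\ell/K$, we get
$$\langle x^a-x^b,v\rangle\le\frac{\Delta^2+E}{2\lambda}+2\gamma T\le\frac{6\Delta}{K}+\frac{2E}{\ell}.$$

Let $q'$ be a point of $Z(\Lambda)$ nearest to $x^a$. Then $\|q'-x^b\|\ge\Delta/2>0$, and
$$\langle q'-x^b,v\rangle\le\frac{6\Delta}K+\frac{2E}\ell+\delta_\Lambda(x^a)\le\frac{8\Delta}K\le\frac{\|q'-x^b\|}{2d}.$$
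This holds for each of the $m$ fence points, and they all lie in $Z(\gamma)\subset Z(\Lambda)$. Adding $q'$ to them proves the claim. $\square$

### A.4 Predetermined steps without normalization

We recall the classical argument. On $f(x)=\lambda x^2/2$ with $x^0=R$, GD with predetermined steps gives $x^N=q(\lambda)R$. Here $q$ is a polynomial with $\deg q\le N$ and $q(0)=1$.

The polynomial $t\,q(Lt^2)$ has degree at most $2N+1$ and derivative $1$ at $t=0$. By Bernstein's inequality, its absolute value is at least $1/(2N+1)$ at some $t\in[-1,1]$. For $\lambda=Lt^2$ we obtain
$$f(x^N)-f^*\ge\frac{LR^2}{2(2N+1)^2}.$$

## Appendix B. Energy and Length of the Schedule

Write $\mathcal E(\mathsf A)$ for the sum of the squared entries of a word and $|\mathsf A|$ for its length. Note that $K\ge2^{15}$.

**Lemma B.1.** *For all admissible indices,*
$$\mathcal E(\mathsf S_{j,i})\le2r_{i-20}^2,\qquad\mathcal E(\mathsf C_{j,i})\le r_i^2,\qquad\mathcal E(\mathsf W^{p,g}_{j,i})\le r_i^2 .$$
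*Moreover, $|\mathsf S_{4d,n}|\le K^{232d}$.*

*Proof.* **Energy.** We use induction on $j$. The bound for $\mathsf S_{j-1,i+2}$ gives
$$\mathcal E(\mathsf C_{j,i})\le3K^{35}r_{i-18}^2=3r_i^2/K .$$
We claim that $\mathcal E(\mathsf W^{p,g}_{j,i})\le4\cdot3^pr_i^2/K$. This is clear if $i\le0$, and for $p=0$ it follows by summing a geometric series. Otherwise, by (3) and induction on $(p,i)$, the energy is at most
$$\big(8\cdot3^{p-1}+2K^{-35}+4\cdot3^pK^{-2}\big)\,r_i^2/K\le4\cdot3^pr_i^2/K .$$
Since $4\cdot3^P\le4n^2\le K$, the bound for walks follows. Finally,
$$\mathcal E(\mathsf S_{j,i})\le\sum_{l\le i}K^{20}r_{l-30}^2\le2r_{i-20}^2 .$$

**Length.** Let $\sigma_j=1+\max_{i\le n}|\mathsf S_{j,i}|$ and $U=nK^{35}\sigma_{j-1}$. Unfold $\mathsf W^{P,1}_{j,I}$ with $I\le n-30$. Every walk $\mathsf W^{p,g}_{j,i}$ that appears has $g=2^u$, and $i+g=I+1$ if $i\ge1$. Hence $u\le P$ always, and $u<P$ if $i\ge1$.

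Such a walk has length at most $4^{p+P-u}U$. Indeed, its length is at most $U$ if $p=0$ or $i\le0$. Otherwise, with $e=p+P-u$, (3) and induction bound it by $(3\cdot4^{e-1}+1)U\le4^eU$.

So $|\mathsf W^{P,1}_{j,I}|\le n^4U$, and
$$\sigma_j\le1+n^6K^{55}\sigma_{j-1}\le K^{58}\sigma_{j-1}.$$
Since $\sigma_0=1$, the claim follows. $\square$

## Appendix C. Analysis of the Schedule

All three theorems follow from one statement.

**Proposition C.1.** *Run Algorithm 1 with $\mathcal S(d,n,K,R)$ on a differentiable convex function $f$. Let $\Gamma_0>0$ satisfy $\Gamma_0\ge c$ and $\delta_{\Gamma_0}(x^0)\le R$. Suppose that every iterate $x$ satisfies:*

*(A) $\|\nabla f(x)\|\le2^n\Gamma_0$;*

*(B) for all $z$ with $\|z-x\|\le r_{17}$,*
$$\|\nabla f(z)-\nabla f(x)\|\le\tfrac18\big(\Gamma_0+\min\{\|\nabla f(z)\|,\|\nabla f(x)\|\}\big).$$

*Then $\|\nabla f(x^N)\|\le4\Gamma_0$.*

We assume these hypotheses throughout this appendix. Since $\frac34+\frac18\cdot\frac74<1$, condition (B) implies, for every iterate $x$ and every $\Lambda\ge\Gamma_0$,

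$$\delta_{3\Lambda/4}(x)\le r_{17}\quad\Longrightarrow\quad x\in Z(\Lambda).\tag{8}$$

We prove two lemmas by a joint induction on $j$. The runs in them are parts of the run of the full schedule.

**Lemma C.2 (settling).** *Let $0\le j\le4d$, $0\le t<i\le n$ and $K\gamma\ge\Gamma_0$. Consider a run of $\mathsf S_{j,i}$ such that:*

- *its first iterate has $\delta_{K\gamma}\le r_i$;*
- *each of its iterates with $\delta_\gamma>r_{t-2}$ is $(4d-j,\gamma)$-fenced.*

*Then its last iterate has $\delta_{3K\gamma}\le r_t$.*

**Lemma C.3 (walking).** *Let $1\le j\le4d$, $I\le n-30$, $\Gamma\ge\Gamma_0$, $\gamma\le\Gamma/K$ and $\ell=r_{I+28}$. Consider a run of $\mathsf W^{P,1}_{j,I}$ such that:*

- *its first iterate has $\delta_\Gamma>\ell$;*
- *each of its iterates with $\delta_\gamma>\ell/K$ is $(4d-j,\gamma)$-fenced.*

*Then the run has diameter at least $r_{I+11}$.*

For $j=0$, Lemma C.2 follows from Lemma A.2. No iterate is $(4d,\gamma)$-fenced, so the only iterate of the run has $\delta_\gamma\le r_{t-2}$.

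### C.1 Settling at depth $j-1$ implies walking at depth $j$

Put $m=4d-j$, and suppose for contradiction that the run in Lemma C.3 has diameter less than $r_{I+11}$.

All its iterates are then within $\ell/K$ of the first one. So they have $\delta_\gamma\ge\delta_\Gamma>\ell/2$. In particular, they lie outside $Z(\Gamma)$ and are $(m,\gamma)$-fenced. By Lemma A.3(b), for indices $a\le b$ in this run and every $\Lambda\ge\Gamma$,

$$\|x^a-x^b\|>K\Big(\delta_\Lambda(x^a)+\frac{E(a,b)}{\ell}\Big)\quad\Longrightarrow\quad x^b\text{ is }(m+1,\Lambda)\text{-fenced}.\tag{9}$$

**Claim.** *Consider a sub-run that executes $\mathsf W^{p,g}_{j,i}$, where $i\le0$ or $i+g=I+1$. Let $\Lambda\ge\Gamma$ and $\Lambda^+=K^{2+2^p}\Lambda$. Suppose that:*

- *its first iterate has $\delta_{\Lambda^+}\le r_i$;*
- *each of its iterates outside $Z(\Lambda^+)$ is $(m+1,\Lambda^+)$-fenced.*

*Then the sub-run has diameter at least $r_{i+11}$, or one of its iterates lies in $Z(\Lambda)$.*

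The Claim gives the desired contradiction. Apply it to the whole run, with $(p,g,i)=(P,1,I)$ and $\Lambda=\Gamma$. Then $\Lambda^+\ge2^n\Gamma_0$, so by (A) all iterates lie in $Z(\Lambda^+)$ and both hypotheses hold. Both conclusions have been excluded above.

We prove the Claim by induction on $(p,i)$. In each case we assume that both of its conclusions fail.

**The case $i\le0$.** The step sizes sum to $r_{i+17}\le r_{17}$. Let $x$ be the first iterate. Since $\|\nabla f(x)\|>\Gamma_0$, condition (B) shows that all gradients in the sub-run are within $\|\nabla f(x)\|/4$ of $\nabla f(x)$. Their directions therefore have inner product at least $1/2$ with the direction of $\nabla f(x)$.

Their norms exceed $\Gamma\ge c$, so each step has full length $\eta_k$. The displacement is thus at least $r_{i+17}/2\ge r_{i+11}$, a contradiction.

**The case $i\ge1$, $p=0$.** Here $\Lambda^+=K^3\Lambda$. For $0\le l\le i$ put
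$$\Lambda_l=(1+1/n)^{i-l}\Lambda/4\in[\Lambda/4,\ 3\Lambda/4].$$
We show, for $l=i,i-1,\dots,1$ in turn, that the run of $\mathsf C_{j,l}$ ends with $\delta_{\Lambda_{l-1}}\le r_l$.

*The time of the cruise is large.* The cruise starts with $\delta_{\Lambda^+}\le r_{l+1}$, by hypothesis if $l=i$ and by the previous step if $l<i$. By (6) and Lemma B.1, every copy of $\mathsf S_{j-1,l+2}$ in it starts with $\delta_{\Lambda^+}\le r_{l+2}$.

Apply Lemma C.2 at depth $j-1$, with $t=0$ and with $\Lambda^+$ in place of $\gamma$. Each copy ends with $\delta_{3K\Lambda^+}\le r_0$, and hence in $Z(4K\Lambda^+)$ by (8). So each of the $K^{35}$ steps of size $r_{l-18}$ is taken from a point of $Z(4K^4\Lambda)$. The time $T$ of the cruise therefore satisfies

$$T\ge\frac{r_{l+17}}{4K^4\Lambda}\ge\frac{r_{l+13}}{16\Lambda_l}.\tag{10}$$

*The cruise starts with $\delta_{\Lambda_l}\le r_{l+12}$.* For $l<i$ this follows from the previous step. Suppose that it fails for $l=i$. The diameter is less than $r_{i+11}$, so Lemma A.3(a) applies with level $\Lambda_i$ and with $r_{i+12}$ in place of $\ell$. It gives
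$$\Lambda_iT\le2r_{i+11}+r_i^2/r_{i+12}\le3r_{i+11},$$
which contradicts (10).

*The end of the cruise.* Take the shadow that starts at the first iterate of the cruise. By Lemma A.1(c) and (10), its final gradient norm is at most
$$\Lambda_l+r_{l+12}/T\le(1+16/K)\Lambda_l\le\Lambda_{l-1}.$$
By Lemma A.1(a) and Lemma B.1, it ends within $r_l$ of the last iterate of the cruise. This completes the step.

After $l=1$, the iterate has $\delta_{3\Lambda/4}\le r_1$. By (8) it lies in $Z(\Lambda)$, a contradiction.

**The case $i\ge1$, $p\ge1$.** Put
$$i'=\max\{i-g,0\},\qquad\Lambda'=K^{2^{p-1}}\Lambda,\qquad\Lambda''=K^2\Lambda' .$$
Then $\Lambda^+=K^{2+2^{p-1}}\Lambda'$ and $\Lambda''=K^{2+2^{p-1}}\Lambda\le\Lambda^+$.

The sub-run has energy at most $r_i^2$. Since $I=i+g-1$, any indices $a\le b$ in the sub-run satisfy

$$\frac{E(a,b)}\ell\le\frac{r_i^2}{r_{I+28}}=r_{i-g-27}\le r_{i'-27}.\tag{11}$$

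We go through the four parts of (3).

*First part, $\mathsf W^{p-1,g}_{j,i}$.* Apply the Claim with $\Lambda'$ in place of $\Lambda$. Its hypotheses are the ones we were given, and the diameter is less than $r_{i+11}$. So some iterate $x^a$ of this part lies in $Z(\Lambda')$.

*Second part, $\mathsf S_{j-1,i+2}$.* By (6), this part starts with $\delta_{\Lambda'}\le r_i$. Let $x^b$ be any of its iterates with $\delta_{\Lambda'}(x^b)>r_{i'-2}$. Then $\|x^a-x^b\|>r_{i'-2}$ and $\delta_{\Lambda'}(x^a)=0$. By (9) and (11), $x^b$ is $(m+1,\Lambda')$-fenced.

Apply Lemma C.2 at depth $j-1$, with $t=i'$ and with $\Lambda'$ in place of $\gamma$. This part ends with $\delta_{3K\Lambda'}\le r_{i'}$, and hence with
$$\delta_{\Lambda^+}\le\delta_{\Lambda''}\le r_{i'} .$$

*Third part, $\mathsf W^{p,2g}_{j,i'}$.* We have $i'=0$ or $i'+2g=I+1$, so the Claim applies with the same $\Lambda$. No iterate lies in $Z(\Lambda)$. Hence this part contains two iterates at distance at least $r_{i'+11}$. By (6) and Lemma B.1, all iterates of this part have $\delta_{\Lambda''}\le2r_{i'}$.

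*Fourth part, $\mathsf W^{p-1,g}_{j,i}$.* Each iterate of this part is at distance at least
$$r_{i'+11}/2>K\,(2r_{i'}+r_{i'-27})$$
from one of the two iterates just found. By (9) and (11), it is $(m+1,\Lambda'')$-fenced. The first iterate of this part has $\delta_{\Lambda''}\le2r_{i'}\le r_i$.

Since $\Lambda''=K^{2+2^{p-1}}\Lambda$, the Claim applies to this part with the original $\Lambda$. It gives diameter at least $r_{i+11}$ or an iterate in $Z(\Lambda)$, a contradiction.

This proves the Claim and Lemma C.3 at depth $j$. $\square$

### C.2 Walking at depth $j$ implies settling at depth $j$

Call the word $(\mathsf W^{P,1}_{j,l-30})^{K^{20}}$ *stage $l$*. Its energy is at most $r_{l-20}^2$. For $t\le l\le i$ put
$$\Gamma_l^*=(1+1/n)^{i-l}K\gamma\in[\Gamma_0,\ 3K\gamma].$$
We show, for $l=i,\dots,t+1$:

> If stage $l$ starts with $\delta_{\Gamma_l^*}\le r_l$, then it ends with $\delta_{\Gamma_{l-1}^*}\le2r_{l-2}$.

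This suffices. The hypothesis holds for $l=i$, and it propagates because $2r_{l-2}\le r_{l-1}$. After stage $t+1$, the remaining word $\mathsf S_{j,t}$ has energy at most $2r_{t-20}^2$. By (6), the last iterate then has $\delta_{3K\gamma}\le3r_{t-1}\le r_t$.

If some walk of stage $l$ starts with $\delta_{\Gamma_l^*}\le r_{l-2}$, the statement follows from (6). Assume that none does.

Lemma C.3 then applies to every walk of the stage, with $I=l-30$, $\Gamma=\Gamma_l^*$ and $\ell=r_{l-2}$. Its fence hypothesis holds because $\ell/K=r_{l-3}\ge r_{t-2}$. So each walk has diameter at least $r_{l-19}$.

Let $x^a,\dots,x^b$ be the run of the stage, and take the shadow with $y^a=x^a$. By Lemma A.1(a), it stays within $r_{l-20}$ of the iterates. Its length is therefore

$$\sum_{k=a+1}^b\|y^k-y^{k-1}\|\ge K^{20}\,(r_{l-19}-2r_{l-20})\ge Kr_l/2 .\tag{12}$$

Put $H_k=\|\nabla f(y^k)\|$, and suppose that $H_b>\Gamma_{l-1}^*=(1+1/n)\Gamma_l^*$. By Lemma A.1(b) and (A), every $H_k$ lies in $(\Gamma_{l-1}^*,2^n\Gamma_0]$. Lemma A.1(c), with $w$ a point of $Z(\Gamma_l^*)$ nearest to $x^a$, gives
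$$\frac{H_k}{n+1}\le H_k-\Gamma_l^*\le\frac{r_l}{T(a,k)}\qquad(a<k\le b).$$

Split these indices into at most $n$ classes, according to which interval $(2^{s-1}\Gamma_0,2^s\Gamma_0]$ contains $H_k$. We have $\|y^k-y^{k-1}\|=h_{k-1}H_k$. So a class with largest index $k^*$ contributes at most
$$2H_{k^*}T(a,k^*)\le2(n+1)r_l$$
to the length. The total length is at most $2n(n+1)r_l<Kr_l/2$, which contradicts (12).

Hence $y^b\in Z(\Gamma_{l-1}^*)$, and so $\delta_{\Gamma_{l-1}^*}(x^b)\le r_{l-20}$. This proves Lemma C.2 at depth $j$ and completes the induction. $\square$

### C.3 Proof of Proposition C.1

Apply Lemma C.2 with $j=4d$, $i=n$, $t=0$ and $\gamma=\Gamma_0/K$. Every point is $(0,\gamma)$-fenced, and $\delta_{\Gamma_0}(x^0)\le R=r_n$. So $\delta_{3\Gamma_0}(x^N)\le r_0$, and (8) gives $x^N\in Z(4\Gamma_0)$. $\square$

## Appendix D. Missing Proofs of the Main Theorems

### D.1 Proof of Theorem 3.1

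The bound on $N$ is part of Lemma B.1. We may assume $G_0>0$. Let $\Gamma_0$ be the maximum in the first displayed bound of the theorem. Then $\Gamma_0>0$, $\Gamma_0\ge c$ and $\delta_{\Gamma_0}(x^0)\le R$. It remains to check (A) and (B).

By (6) and Lemma B.1, every iterate $x$ lies within $2RK^{-20}$ of $Z(G_0)$. Since $L_1R\le K$, Assumption 1.2 applies at this distance and gives
$$\|\nabla f(x)\|\le G_0+2(L_0+L_1G_0)RK^{-20}\le2G_0+L_0R\le2^n\Gamma_0 .$$
This is (A).

Next, $r_{17}=RK^{17-n}$, with $n\ge32$ and $K\ge2^{15}$. Therefore
$$L_1r_{17}\le\tfrac18,\qquad L_0r_{17}\le2^{-n-3}L_0R\le\Gamma_0/8 .$$
Assumption 1.2, applied from each of the two points, gives (B). Proposition C.1 now yields the first bound.

If $c=0$ and $\|x^0-x^*\|\le R$, then $\Gamma_0=2^{-n}(2G_0+L_0R)$. By (7) and Lemma B.1, $\|x^N-x^*\|\le2R$. The second bound follows from
$$f(x^N)-f^*\le\|\nabla f(x^N)\|\,\|x^N-x^*\| .\qquad\square$$

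### D.2 Proof of Theorem 4.1

Consider the word with indices $(t,D)$. Since $D\le\sqrt t$, its parameter $K$ satisfies
$$K\ge2^{15}4^{\sqrt t},\qquad D\log_2K\le17D+D\log_2D+2t\le20t .$$
By Lemma B.1, this word has energy at most $2K^{-38}$ and length at most $2^{4640t}$. Summing over all words shows that $\mathcal U$ has total energy at most $1$. Also, all words with first index at most $t$ are completed within $2^{5000t}$ steps.

By (7), all iterates lie within $\rho=\|x^0-x^*\|+1$ of $x^*$. On the ball of radius $\rho+1$ around $x^*$, let $\bar G$ bound the gradient norm, and let the gradient be Hölder continuous with exponent $\nu\in(0,1]$ and constant $H>0$.

For $t\ge d^2$, consider the word with indices $(t,d)$, and put
$$\Gamma_0=2^{-n}\max\{\bar G,8H\}.$$
Condition (A) holds. For all large $t$ we have $R=K\ge\rho$, so this word starts within $R$ of $x^*\in Z(\Gamma_0)$. For all large $t$ we also have $r_{17}=K^{18-n}\le1$ and $Hr_{17}^\nu\le H2^{-n}\le\Gamma_0/8$, which gives (B).

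By Proposition C.1, the last iterate $x$ of this word satisfies
$$f(x)-f^*\le4\rho\max\{\bar G,8H\}\,2^{-n}.$$
Given $N$, take $t=\lfloor(\log_2N)/5000\rfloor$. The word is completed within $N$ steps, and
$$n\ge32\cdot2^{t/d}\ge16N^{1/(5000d)} .$$
The stated bound follows for all sufficiently large $N$. $\square$

### D.3 Proof of Theorem 5.1

Put $R_t=2^{-t}R$. We show by induction that the point $x$ reached after $t$ words satisfies $\|\nabla f(x)\|\le\mu R_t$. This holds for $t=0$.

If it holds for $t$, strong convexity gives $\|x-x^*\|\le R_t$. Apply Theorem 3.1 from $x$, with $c=0$ and radius $R_t$. The gradient norm after the next word is at most
$$4\cdot2^{-n}(2\mu+L_0)R_t\le\mu R_t/2=\mu R_{t+1}.$$
Finally, strong convexity gives
$$f(x)-f^*\le\frac{\|\nabla f(x)\|^2}{2\mu}\le\tfrac12\mu R^2\,4^{-t}.\qquad\square$$
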